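\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\V}{\mathcal V}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Necessary and sufficient conditions for exact model independent synchronization under relative measurement bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when Euler--Lagrange agents, such as spacecraft in close formation, can synchronize exactly if the relative position readings of each agent share an unknown bias. The bias may be a constant or an arbitrary unbounded function of time. The agents have bounded thrust and bounded unknown differential accelerations. They share a clock and an orientation and recognize their neighbors, but they have no communication device. For a fixed directed sensing graph with a leader and otherwise exact readings, synchronization is possible if and only if the thrust acceleration exceeds the bound on the differential acceleration and a derived \emph{calibration graph} has a spanning tree. One control law, which knows neither the model nor the graph, succeeds in every solvable case. We also find the optimal residual error under bounded constant errors and the optimal order of the error under bounded noise. For unsaturated point masses, a Hall-type condition decides whether a smooth time-invariant law can synchronize exponentially with vanishing thrust.
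\end{abstract}

\section{Introduction}

Spacecraft in formation steer by measuring each other's relative positions. A bias in these measurements cannot be suppressed by raising the gain, because a displaced spacecraft with a biased sensor may see exactly what a correctly placed one would see. Sinhmar and Srikant \cite{source} asked what becomes of consensus when no bound on such errors is known. For constant biases they gave a model independent law that matches the velocities and leaves a position error. They left open the reduction of this error and the treatment of actuator saturation.

In \cite{sukumar}, double integrators with constant biases on a directed graph are brought to a neighborhood of consensus. The closest result to ours is that of Shi, De Persis, Tesi and Monshizadeh \cite{shi}. On a connected undirected graph, constant biases are determined by the readings exactly when the graph is not bipartite, and single integrators that exchange readings and estimates then reach exact consensus. Biases generated by linear exosystems are estimated in \cite{shi2}, and double integrators with constant biases on time-varying undirected graphs are treated in \cite{sinha}. Both works use communication. The estimators of \cite{marina} need none. They handle constant offsets and lead to the shape perceived by a selected set of sensors, which is the desired shape if those sensors are unbiased.

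These works do not say which directed networks can be synchronized, whether communication is needed, or whether the bias must follow a model. We answer these questions for agents with a common clock and orientation, labeled neighbors, bounded thrust and bounded differential acceleration.
\begin{enumerate}
\item Theorem~\ref{main} gives the necessary and sufficient condition for fixed graphs with a leader, and a single law that works whenever the condition holds. If every follower sees at least two agents, arbitrary biases without communication are no harder than constant biases with unlimited communication along the sensing links. The theorem also has leaderless and switching versions.
\item Theorem~\ref{residual} treats constant errors with known bounds. The smallest achievable error of each follower is a shortest-path distance.
\item Theorem~\ref{noise} shows that noise of known size $\varepsilon$ costs $O(\varepsilon)$ in position and $O(\sqrt\varepsilon)$ in velocity, at a fixed sampling rate.
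\item Theorem~\ref{lti} characterizes the graphs on which unsaturated point masses admit a smooth time-invariant solution. On these graphs a linear law suffices.
\end{enumerate}

The mechanism is that an agent whose sensor says nothing about its own position still sees the differences between its neighbors exactly, and can report them by moving. Signaling through the plant is classical in decentralized control \cite{kobayashi,moore}, and messages are encoded in robot motion in \cite{dieudonne}. Here the signal must survive the bias and the unknown forces with no spare thrust. Lemma~\ref{frame} follows the homogeneous approach to sliding modes \cite{levant,moreno}. The lower bounds use shifting arguments of the kind known from clock synchronization \cite{halpern}, and the obstruction in Theorem~\ref{lti} is a decentralized fixed mode \cite{wang,clements}.

\section{Preliminaries}

\subsection{Mathematical Notations}

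We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, $e_1$ for the first coordinate vector of $\mathbb R^p$, and $1_X$ for the indicator of a set $X$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Graph Theory}

The agents are labeled by $\V=\{0,\dots,n\}$, with $n\ge1$. Agent $i$ \emph{sees} the agents in $\N_i\subseteq\V$, and the sensing graph $\G$ has an arc $(j,i)$ for each $j\in\N_i$. Loops are allowed. A node $o$ is \emph{upstream} of $i$ if $o=i$ or $\G$ has a directed path from $o$ to $i$. A \emph{root} of a directed graph is a node from which all nodes can be reached. A graph that has a root, or equivalently a directed spanning tree, is \emph{rooted}.

\begin{definition}
The \emph{calibration graph} $\G^c$ has node set $\V$. It has an arc $(j,i)$, $j\ne i$, whenever some agent $o$ upstream of $i$ sees both $i$ and $j$. Such an $o$ is a \emph{witness} of the arc.
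\end{definition}

Let $\mathcal E_i$ be the set of unordered pairs of distinct nodes of $\N_i$. For $S\subseteq\V$, let $\operatorname{rk}(S)$ be the largest number of edges of a forest contained in $\bigcup_{i\in S}\mathcal E_i$.

\subsection{Lemmas}

\begin{lemma}\label{cut}
If $\G^c$ is not rooted, there are sets $\emptyset\ne X\subsetneq W\subseteq\V$ such that every $o\in W$ satisfies $\N_o\subseteq X$ or $\N_o\subseteq W\setminus X$.
\end{lemma}

\begin{proof}
The graph $\G^c$ has two distinct strong components $X,Y$ with no entering arcs. An arc $(j,i)$ of $\G^c$ gives a path from $j$ to $i$ in $\G$ through the witness. Hence the nodes of $X$ are upstream of each other, and so are those of $Y$. Name the two sets so that, if $X$ is upstream of $Y$, then $Y$ is also upstream of $X$. Let $W$ consist of the nodes upstream of $X$ or $Y$. Then $\N_o\subseteq W$ for all $o\in W$.

Suppose that $o\in W$ sees some $i\in X$. If $o$ is upstream of $Y$, then so is $X$, and therefore $Y$ is upstream of $X$. So $o$ is upstream of $i$ in all cases. It witnesses $(j,i)$ for every other $j\in\N_o$. Since no arc of $\G^c$ enters $X$, we get $\N_o\subseteq X$.
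\end{proof}

The next lemma is a form of a theorem of Lov\'asz \cite{lovasz}.

\begin{lemma}\label{hall}
The following are equivalent.
\begin{enumerate}
\item[(a)] The $n$ edges of some tree on $\V$ can be assigned to $n$ distinct agents, each of which sees both ends of its edge.
\item[(b)] There is $r\in\V$ such that $|\bigcup_{i\in S}\N_i|\ge|S|+1$ for every nonempty $S\subseteq\V\setminus\{r\}$.
\item[(c)] $\operatorname{rk}(S)\ge|S|-1$ for every $S\subseteq\V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given (a), let $r$ be the agent without an edge. A forest with $|S|\ge1$ edges covers at least $|S|+1$ nodes, which gives (b). Given (b), group the agents of $S\setminus\{r\}$ by the connected components of the union of their sets $\mathcal E_i$. A group of $m$ agents has a component with at least $m+1$ nodes, which gives (c).

Rado's theorem in deficiency form \cite{perfect} states the following. In a matroid, $n$ of the sets $(\mathcal E_i)_{i\in\V}$ have distinct representatives forming an independent set if and only if the rank of $\bigcup_{i\in S}\mathcal E_i$ is at least $n-|\V\setminus S|$ for all $S$. Applied to the graphic matroid, it shows that (c) implies (a).
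\end{proof}

Given a curve $x(t)\in\mathbb R^p$ and a function $\lambda(t)>0$, define
\begin{equation}\label{lyap}
\omega=\dot x/\lambda,\qquad
V=\tfrac13\norm\omega^3+x^T\omega+\tfrac43\norm x^{3/2},\qquad U=V^{1/3}.
\end{equation}
Young's inequality gives $|x^T\omega|\le\frac16\norm\omega^3+\frac{2\sqrt2}3\norm x^{3/2}$. Hence $U^2$ lies between two positive multiples of $\norm x+\norm\omega^2$.

\begin{lemma}\label{frame}
Let $0\le\Delta<a\le\bar a$ and $A=2\bar a+\Delta$. There are $\rho\in(0,1)$ and $c,C>0$, depending only on $a,\bar a,\Delta,p$, with the following properties. On $[t_*,t_*+T]$ let $\dot x$ be absolutely continuous and $\lambda$ be $C^1$. Put $\lambda_*=\lambda(t_*)$ and suppose that
\begin{equation}\label{slow}
\norm{\ddot x}\le A,\qquad \lambda_*/2\le\lambda\le\lambda_*\le\rho,\qquad |\dot\lambda|\,\norm{\dot x}\le\rho\lambda .
\end{equation}
Then, throughout the interval,
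\begin{equation}\label{lip}
|U(t)-U(t_*)|\le CT/\lambda_* .
\end{equation}
Suppose in addition that
\begin{enumerate}
\item[(a)] $\norm{\hat x-x(t_*)}\le E^2$ and $\norm{\hat v-\dot x(t_*)}\le E$, where $E\ge T$;
\item[(b)] a constant vector $u$ satisfies $\bigl\lVert\,\norm{\hat\sigma}u+\hat\sigma\bigr\rVert\le\rho\norm{\hat\sigma}$, where $\hat\sigma=\hat x+\norm{\hat v}\hat v/\lambda_*^2$;
\item[(c)] outside a set of length at most $\rho T$ we have $\ddot x=B(t)u+d(t)$, with $B+B^T\ge2aI$, $\norm B\le\bar a$ and $\norm d\le\Delta$.
\end{enumerate}
Then
\begin{equation}\label{drop}
U(t_*)\ge CE/\lambda_*^3\quad\Longrightarrow\quad U(t_*+T)\le U(t_*)-c\lambda_*T .
\end{equation}
\end{lemma}

\begin{proof}
Put $\sigma=x+\norm\omega\omega$ and $\Psi=\norm\omega^2+2\omega^Tx/\norm x^{1/2}$, where the last term is zero at $x=0$. Differentiating \eqref{lyap} gives
\begin{equation}\label{vdot}
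\lambda\dot V=\sigma^T(\ddot x-\dot\lambda\dot x/\lambda)+\lambda^2\Psi .
\end{equation}
Since $\norm\sigma+|\Psi|\le CU^2$, we have $|\dot V|\le CV^{2/3}/\lambda_*$. This proves \eqref{lip}.

Where $\sigma=0$ we have $\norm x=\norm\omega^2$ and $\Psi=-\norm\omega^2$. So for some $c_0>0$, the continuous function $\Psi+c_0U^2$ is negative on $\{\sigma=0,\ U=1\}$. The set $\{U=1\}$ is compact, and $\Psi$, $\sigma$ and $U^2$ are all multiplied by $\alpha^2$ under $(x,\omega)\mapsto(\alpha^2x,\alpha\omega)$, $\alpha>0$. Hence there is $K$ with $\Psi\le K\norm\sigma-c_0U^2$ everywhere. Choose $\rho\in(0,1)$ so that
\begin{equation}\label{rho}
(1-\rho)\bigl(a-\Delta-(\bar a+1+K)\rho\bigr)\ge2\rho(A+1+K).
\end{equation}

Let $\gamma=E/\lambda_*$ and $U_*=U(t_*)$, and assume $U_*\ge C_1\gamma/\lambda_*^2$ with $C_1\ge1$ large. By \eqref{lip}, $U_*/2\le U\le2U_*$ on the interval. We have $\norm{\dot\omega}\le2(A+1)/\lambda_*$ and $\norm{\dot x}\le CU_*$, so (a) gives
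\[
\norm{\omega-\hat v/\lambda_*}\le C\gamma,\qquad \norm{x-\hat x}\le C\gamma U_*,\qquad \norm{\sigma-\hat\sigma}\le C\gamma U_* .
\]
Substituting in \eqref{vdot},
\[
\lambda\dot V\le\bigl[\hat\sigma^T\ddot x+(1+K)\rho\norm{\hat\sigma}\bigr]+C\gamma U_*-c_0\lambda^2U^2 .
\]
Where the equation in (c) holds, (b) bounds the bracket by $-(a-\Delta-(\bar a+1+K)\rho)\norm{\hat\sigma}$. Elsewhere the bracket is at most $(A+1+K)\norm{\hat\sigma}$. Divide by $\lambda$ and integrate. By \eqref{rho} the bracket makes a nonpositive contribution, so for large $C_1$,
\[
V(t_*+T)-V(t_*)\le T\Bigl(\frac{C\gamma U_*}{\lambda_*}-\frac{c_0\lambda_*U_*^2}8\Bigr)\le-\frac{c_0}{16}\lambda_*TU_*^2 .
\]
Concavity of the cube root gives \eqref{drop}.
\end{proof}

\subsection{Spacecraft Relative Orbital Dynamics}

Consider agents $M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i=\tau_i$ with thrust limits $\norm{\tau_i}\le F_i$, where $g_i$ includes any disturbance. With $u_i=\tau_i/F_i$, every motion satisfies
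\begin{equation}\label{plant}
\ddot q_i=B_i(t)u_i+d_i(t),\qquad q_i\in\mathbb R^p,\qquad\norm{u_i}\le1,
\end{equation}
where $B_i=F_iM_i^{-1}$ and $d_i=-M_i^{-1}(C_i\dot q_i+g_i)$.

For a spacecraft in an inertial frame, $B_i=(F_i/m_i)I$, and $d_i$ is $-\mu q_i/\norm{q_i}^3$ plus perturbations. Only the differences $d_i-d_j$ matter below. Their gravitational part is at most $2\mu\norm{q_i-q_j}/r_{\min}^3$ if the segment between the two spacecraft stays at distance at least $r_{\min}$ from the center of attraction. The bound on these differences that we now assume is thus a close-formation hypothesis. Remark~\ref{local} treats the case in which it holds only locally.

\section{Problem Formulation}

\begin{assumption}\label{dyn}
The $B_i$ are measurable and the $d_i$ are locally integrable. There are constants $0<a\le\bar a$ and $\Delta\ge0$ such that $B_i+B_i^T\ge2aI$, $\norm{B_i}\le\bar a$ and $\norm{d_i-d_j}\le\Delta$ at all times.
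\end{assumption}

\begin{assumption}\label{sens}
The agents share a clock and the directions of the coordinate axes. Agent $i$ knows its own label and the labels of the agents that it sees. Its only measurements are
\begin{equation}\label{meas}
z_{ij}(t)=q_j(t)-q_i(t)+b_i(t),\qquad j\in\N_i .
\end{equation}
Each bias is either of \emph{constant type}, an unknown vector of any size, or of \emph{arbitrary type}, any function of time. Each agent knows its own type.
\end{assumption}

As in \cite{shi}, an agent has one sensor, whose bias affects all of its readings. A loop $i\in\N_i$ describes a calibrated sensor, since $z_{ii}=b_i$.

A single reading with a bias of arbitrary type carries no information. \emph{If such an agent sees exactly one agent, we delete that arc and put $\N_i=\emptyset$ before forming $\G^c$.} The impossibility proofs also cover laws that use the deleted readings.

Either the network is leaderless, or agent $0$ is a \emph{leader}, with $\N_0=\emptyset$ and $u_0=0$. The agents know which case applies. The graph is fixed unless it is called \emph{switching}. A switching graph is piecewise constant and right-continuous, with switches at least some $t_D>0$ apart.

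A \emph{control law} is a deterministic rule that gives $u_i(t)$ from the readings of agent $i$ up to time $t$. We require that closed-loop motions exist and can be continued for all time, also when the future inputs of some agents are prescribed. Sampled laws have this property. A law \emph{synchronizes} the network if
\[
D(t):=\max_{i,j}\bigl(\norm{q_i-q_j}+\norm{\dot q_i-\dot q_j}\bigr)\longrightarrow0
\]
along every motion, for all initial states and all admissible $B_i,d_i,b_i$. Known constant formation offsets can be subtracted from the readings. Collisions are not modeled.

\section{Control Law Design}

\subsection{One Law for All Solvable Networks}\label{law}

We first describe how one bit is sent. During a \emph{slot} $[s-h,s+h]$, agent $j$ applies $u_j=\pm e_1$ and all other agents coast. An agent $i\ne j$ that sees $j$ forms $y=e_1^T(z_{ij}-z_{il})$ with some $l\in\N_i\setminus\{j\}$. If there is no such $l$, its bias is constant and it takes $y=e_1^Tz_{ij}$. In both cases $\pm\ddot y\ge a-\Delta$, so
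\begin{equation}\label{bit}
\pm\bigl(y(s+h)-2y(s)+y(s-h)\bigr)=\pm\int_{-h}^h(h-|t|)\,\ddot y(s+t)\,dt\ge(a-\Delta)h^2 .
\end{equation}
If $a>\Delta$, the sign of the second difference is the bit, however short the slot.

For $k\ge2$ define
\[
t_k=\sqrt k,\qquad T_k=t_{k+1}-t_k,\qquad h_k=\frac{T_k}{2k},\qquad \lambda(t)=\frac1{\log(t+2)},\qquad\lambda_k=\lambda(t_k).
\]
We call $[t_k,t_{k+1})$ \emph{frame} $k$. Each agent other than a leader performs the following steps in each frame. It keeps no data from earlier frames, and it coasts whenever no thrust is specified.

\medskip\noindent\textbf{Measure}, on $[t_k,t_k+h_k]$.
For $j,l\in\N_o$ with $j,l\le k$, agent $o$ takes $z_{oj}-z_{ol}=q_j-q_l$ at time $t_k$, and its difference quotient over the interval. It rounds each coordinate to the nearest multiple of $1/k$ in $[-k^2,k^2]$. These numbers, with the labels involved and the set $\N_o\cap\{0,\dots,k\}$, form its \emph{record}. The record of a leader is known to be empty.

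\medskip\noindent\textbf{Report}, on $[t_k+h_k,t_k+2h_k]$.
Each agent keeps a table of the records that it knows for the labels $0,\dots,k$. There are finitely many possible tables, so a rule fixed in advance encodes each in $L_k$ bits, where $L_k$ depends only on $k$ and $p$. Divide the interval into $k$ rounds, and give each label $0,\dots,k$ its own $L_k$ equal slots in every round. An agent sends its table in its own slots. It adds to its table the records decoded from the agents that it sees, ignoring the slots of a leader.

\medskip\noindent\textbf{Steer}, for the rest of the frame.
From its table, agent $i$ forms the subgraph of $\G^c$ induced by the nodes that can reach $i$ in $\G^c$. Let $r$ be the root of this subgraph with the least label. If $r\ne i$, agent $i$ adds the recorded differences along a simple path of $\G^c$ from $r$ to $i$, using one witness for each arc. This gives estimates $\hat x$ of $q_i-q_r$ and $\hat v$ of $\dot q_i-\dot q_r$. It applies
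\begin{equation}\label{control}
u_i=-\frac{\hat\sigma}{\norm{\hat\sigma}},\qquad \hat\sigma=\hat x+\frac{\norm{\hat v}\hat v}{\lambda_k^2}.
\end{equation}
It coasts if $r=i$, if $\hat\sigma=0$, or if any step cannot be carried out.

\medskip
The law uses none of $n$, $\G$, $a$, $\bar a$, $\Delta$, and no bound on the biases. The total time spent on measuring and reporting is $\sum_kT_k/k<\infty$.

\begin{theorem}\label{main}
Let Assumptions \ref{dyn} and \ref{sens} hold.
\begin{enumerate}
\item[(i)] If $a>\Delta$ and $\G^c$ is rooted, the law above synchronizes the network. The same holds for a switching graph if $\G^c(t)$ is rooted, with the same least root, for all large $t$.
\item[(ii)] If $\G^c$ is not rooted, no law synchronizes the network, even when $B_i=aI$ and $d_i=0$. If there is a leader and $a\le\Delta$, no law does so on any graph.
\item[(iii)] Let the graph be switching, let $\Delta>0$, and let all biases be of arbitrary type. If $\G^c(t)$ fails to be rooted at arbitrarily large times, no law synchronizes the network.
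\end{enumerate}
In particular, a fixed network with a leader can be synchronized if and only if $a>\Delta$ and $\G^c$ is rooted, and the same law works for all such networks.
\end{theorem}

\begin{proof}
(i) Consider a frame with large $k\ge n$ that contains no switch. By \eqref{bit} every bit is decoded correctly. After $k$ rounds, agent $i$ holds the records of all agents upstream of it. These determine every arc of $\G^c$ that enters a node upstream of $i$, and they include the records of its witnesses. Hence the subgraph formed in the steering step is correct.

This subgraph has the same roots as $\G^c$. Indeed, a root of $\G^c$ belongs to it and reaches each of its nodes within it. Conversely, a root of the subgraph reaches a root of $\G^c$. All agents therefore select the same $r$, which coasts during steering. If there is a leader then $r=0$, because no arc of $\G^c$ enters $0$.

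Fix $i\ne r$ and apply Lemma~\ref{frame} to $x=q_i-q_r$. All relative accelerations are bounded by $A$, so relative velocities are $O(1+t)$ and relative positions are $O(1+t^2)$. Since $|\dot\lambda|/\lambda=1/((t+2)\log(t+2))$, condition \eqref{slow} holds in every late frame. The recorded quantities are $O(k)$, so for large $k$ their rounding errors are $O(1/k)=O(T_k^2)$. A difference quotient differs from the velocity by at most $Ah_k$, and the path has at most $n$ arcs. Thus (a) holds with $E=CT_k$. Condition (b) follows from \eqref{control}, and (c) holds once $1/k\le\rho$.

Fix $\eta>0$. As $T_k/\lambda_k^3\to0$, the lemma gives two facts for large $k$.
\begin{itemize}
\item In every frame, $U$ varies by at most $CT_k/\lambda_k=o(\lambda_k)$.
\item In a frame without a switch, $U(t_k)\ge\eta$ implies $U(t_{k+1})\le U(t_k)-c\lambda_kT_k$.
\end{itemize}
Two successive late frames with a switch are separated by frames of total length at least $t_D/2$. Consider a run of consecutive late frames that all start with $U\ge\eta$. Since $\lambda$ decreases, the increase in each frame with a switch, except the first, is at most half of the decrease since the previous such frame. The net change of $U$ up to any point of the run is therefore at most $o(1)-\frac c2\sum\lambda_kT_k$, where the sum is over the completed frames without a switch. This sum diverges for an infinite run, so every run ends. Each later run starts with $U\le\eta+o(1)$. Hence $\limsup U\le\eta$. As $\eta$ is arbitrary, $x\to0$ and $\dot x=\lambda\omega\to0$.

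(ii) Take $X\subsetneq W$ from Lemma~\ref{cut}, and a closed-loop motion with $B_i=aI$, $d_i=0$ and $b_i=0$. Given a smooth curve $\zeta(t)$, we construct a second motion. The agents of $W$ keep their inputs. Those in $X$ are displaced by $\zeta$ and have $d_i=\ddot\zeta$. The agents outside $W$ run their laws with zero bias. For $o\in W$ set
\begin{equation}\label{shift}
b_o=(1_X(o)-\chi_o)\zeta,
\end{equation}
where $\chi_o=1$ if $\N_o$ meets $X$ and $\chi_o=0$ otherwise. For each $j\in\N_o$, the displacement adds $(\chi_o-1_X(o))\zeta$ to $q_j-q_o$, so $z_{oj}$ is unchanged. If $o\in W$ has a deleted arc, choose its arbitrary bias instead so as to reproduce its former reading. All readings of $W$ are now unchanged, so the inputs of $W$ are those that the law prescribes. The second motion is therefore a closed-loop motion.

For a constant $\zeta\ne0$ it is admissible and has $d_i=0$. If $i\in X$ and $j\in W\setminus X$, the values of $q_i-q_j$ in the two motions differ by $\zeta$. They cannot both tend to zero.

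If there is a leader and $a\le\Delta$, take $B_i=aI$, $d_0=0$ and $d_i=\Delta e_1$ for $i\ge1$. Then $e_1^T(\dot q_1-\dot q_0)$ is nondecreasing under every input, and it may start positive.

(iii) There are $\delta>0$ and disjoint intervals $[s,s+\delta]$, with $s\to\infty$, on each of which $\G(t)$ is constant and $\G^c(t)$ is not rooted. We build a motion with $B_i=aI$ inductively, using zero $d_i$ and $b_i$ between these intervals. At the start $s$ of an interval, compare the continuation with zero $d_i,b_i$ and its modification by $\zeta(t)=\frac12\Delta(t-s)^2e_1$ as in (ii). Both are admissible, and both start from the same state and history. In at least one of them $D(s+\delta)\ge\Delta\delta^2/4$. Keep that one and continue. Along the resulting motion, $D$ does not tend to zero.
\end{proof}

\begin{remark}\label{radio}
The proof of (ii) still applies if the agents know the graph and the model, measure their own velocities, and send unlimited messages along the arcs of $\G$. No arc enters $W$, so nothing received in $W$ changes. Without a leader, we claim only that $a>\Delta$ is sufficient.
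\end{remark}

\begin{remark}\label{local}
Let $\G$ be fixed and $\G^c$ rooted, and let Assumption~\ref{dyn} hold with $a>\Delta$ only while $D\le D_0$. Start the law at a large frame $k_0$. As long as $D\le D_0$, the proof of (i) applies to every frame, and \eqref{lip} and \eqref{drop} give
\[
U(t)\le U(t_{k_0})+C\sup_{k\ge k_0}T_k/\lambda_k^3
\]
for each agent. If $k_0$ is large enough and $D(t_{k_0})$ is then small enough, $D$ never reaches $D_0$, and so $D\to0$. This is the form in which the theorem applies to nonlinear orbital motion with low thrust.
\end{remark}

\subsection{The Smallest Residual Error}

We now allow an additional error on each link:
\begin{equation}\label{noisy}
z_{ij}=q_j-q_i+b_i+\nu_{ij}.
\end{equation}
In this subsection all errors are constant, with known finite bounds $\norm{b_i}\le\beta_i$ and $\norm{\nu_{ij}}\le\varepsilon_{ij}$, and there is a leader upstream of every follower.

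For a follower $i$, define an undirected graph $\mathcal H_i$ with edge lengths. Its nodes are the agents upstream of $i$, together with a sensor node $o'$ for each follower $o$ among them. Join $o'$ to $o$ by an edge of length $\beta_o$, and to each $j\in\N_o$ by an edge of length $\varepsilon_{oj}$. This graph is connected. Let $R_i$ be the distance from $0$ to $i$ in $\mathcal H_i$.

\begin{theorem}\label{residual}
In this setting let Assumption~\ref{dyn} hold with $a>\Delta$. There is a law, depending on the graph and the error bounds, under which every follower satisfies
\[
\dot q_i-\dot q_0\to0,\qquad\lim_{t\to\infty}\norm{q_i-q_0}\le R_i .
\]
For every law and every follower $i$, some admissible motion has $\limsup\norm{q_i-q_0}\ge R_i$.
\end{theorem}

\begin{proof}
Put $q_{o'}=q_o-b_o$, so that $z_{oj}=q_j-q_{o'}+\nu_{oj}$. Fix a shortest path from $0$ to $i$ in $\mathcal H_i$. Estimate the increment of $q$ by zero on each edge that represents a bias, and by $\pm z_{oj}$, according to direction, on each edge that represents a reading. The sum $x$ of these estimates equals $q_i-q_0$ plus a constant of norm at most $R_i$.

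Run the law of Section~\ref{law} with the readings $z_{oj}$ and their difference quotients in the records, and let $\hat x,\hat v$ be the resulting estimates of $x,\dot x$. Constant errors cancel in \eqref{bit}, and every sensor on the path belongs to an agent upstream of $i$. The proof of Theorem~\ref{main}(i) gives $x\to0$ and $\dot x\to0$.

For the lower bound, let $\varphi$ be the distance from $0$ in $\mathcal H_i$. Take a motion with $B_j=aI$, $d_j=0$ and no errors. Displace each $j$ upstream of $i$ by $\pm\varphi(j)e_1$, and for the followers $o$ upstream of $i$ set
\[
b_o=\pm(\varphi(o)-\varphi(o'))e_1,\qquad \nu_{oj}=\pm(\varphi(o')-\varphi(j))e_1 .
\]
These errors are admissible by the triangle inequality, and they leave all readings upstream of $i$ unchanged. As in the proof of Theorem~\ref{main}(ii), both signs give closed-loop motions. Their values of $q_i-q_0$ differ by $2R_ie_1$, so one of them has $\limsup\norm{q_i-q_0}\ge R_i$.
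\end{proof}

\subsection{Measurement Noise}

The slots of Section~\ref{law} shrink to zero, which requires exact readings. With noise we use slots of fixed length. The witness then computes the thrust direction itself, so that a fixed number of bits per frame suffices.

\begin{theorem}\label{noise}
Let Assumptions \ref{dyn} and \ref{sens} hold with the readings \eqref{noisy}, where the $\nu_{ij}(t)$ are arbitrary functions with $\norm{\nu_{ij}}\le\varepsilon$ and $\varepsilon>0$. Suppose that $a>\Delta$ and $\G^c$ is rooted. There is a law with a periodic sampling schedule, depending on $\G,a,\bar a,\Delta,\varepsilon$, such that from every initial state
\[
\limsup_{t\to\infty}\norm{q_i-q_j}\le C\varepsilon,\qquad
\limsup_{t\to\infty}\norm{\dot q_i-\dot q_j}\le C\sqrt\varepsilon .
\]
Here $C$ depends only on $n,p,a,\bar a,\Delta$. For $i\ne j$, no law guarantees a bound below $\varepsilon$ on the first limit, or below $\sqrt{\Delta\varepsilon}$ on the second.
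\end{theorem}

\begin{proof}
Fix a directed spanning tree of $\G^c$ with root $r$. For $i\ne r$, let $\pi(i)$ be the parent of $i$ and $o(i)$ a witness of $(\pi(i),i)$. Fix a simple path of $\G$ from $o(i)$ to $i$. No such path contains a leader. Take $\lambda\equiv\rho$ from Lemma~\ref{frame}, a finite $\rho$-net of the unit sphere, and $h$ with $(a-\Delta)h^2=9\varepsilon$. Noise changes the second difference in \eqref{bit} by at most $8\varepsilon$, so bits are still decoded correctly.

At the start $t_*$ of a frame, $o(i)$ takes $\hat x=z_{o(i)i}-z_{o(i)\pi(i)}$, and lets $\hat v$ be the difference quotient of this signal over $[t_*,t_*+h]$. It selects a point $u$ of the net that satisfies Lemma~\ref{frame}(b). The index of $u$ is relayed along the path to $i$. All relays together need at most $J$ slots, where $J$ depends only on $n$ and the net. Afterwards $i$ applies $u$ and $r$ coasts. We give the frame the length $T=(2J+1)h/\rho$, so that condition (c) holds.

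Let $U_i$ be the function \eqref{lyap} for $x_i=q_i-q_r$. At time $t_*$,
\[
\norm{\hat x-x_i}\le\norm{x_{\pi(i)}}+2\varepsilon,\qquad
\norm{\hat v-\dot x_i}\le\norm{\dot x_{\pi(i)}}+Ah+4\varepsilon/h .
\]
Hence (a) holds with $E=C(U_{\pi(i)}(t_*)+\sqrt\varepsilon)$. By \eqref{drop}, $U_i$ falls by $c\rho T$ in every frame in which it starts above $CE/\rho^3$. By \eqref{lip}, it varies by at most $C\sqrt\varepsilon$ in any frame. Therefore
\[
\limsup U_i\le C\bigl(\limsup U_{\pi(i)}+\sqrt\varepsilon\bigr).
\]
Since $U_r=0$, induction along the tree gives $\limsup U_i\le C\sqrt\varepsilon$, which proves both upper bounds.

For the lower bounds, take a motion with zero $d_j$ and no noise. Displace agent $i$ by $\pm\zeta$, where $\zeta(t)=\varepsilon\cos(t\sqrt{\Delta/\varepsilon})\,e_1$. This is produced by $d_i=\pm\ddot\zeta$, which has norm at most $\Delta$, and noise of norm at most $\varepsilon$ hides it from all readings. The two motions differ by $2\zeta$ in position and by $2\dot\zeta$ in velocity. The amplitudes of $\zeta$ and $\dot\zeta$ are $\varepsilon$ and $\sqrt{\Delta\varepsilon}$.
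\end{proof}

\subsection{Time-Invariant Laws}

We finally ask when smooth feedback without a clock is enough. In place of Assumption~\ref{dyn}, consider point masses with unsaturated thrust,
\[
\ddot q_i=\tau_i/m_i+d_i,
\]
where the masses are constant. The laws have the form
\begin{equation}\label{smooth}
(\dot\xi_i,\tau_i)=\Phi_i(\xi_i,z_i),\qquad z_i=(z_{ij})_{j\in\N_i},
\end{equation}
where $\Phi_i$ is $C^1$ and $\xi_i$ has any finite dimension.

\begin{theorem}\label{lti}
\begin{enumerate}
\item[(i)] Let $\G$ satisfy the conditions of Lemma~\ref{hall}, and let $0<m_-\le m_+$ and $\ell\ge0$. There is a linear law \eqref{smooth}, depending only on $\G,m_-,m_+,\ell$, with at most two states per agent and axis, that has the following property. If $m_i\in[m_-,m_+]$, if $\norm{d_i-d_j}\le\ell D+\Delta$, and if the readings are \eqref{noisy} with arbitrary biases and measurable $\norm{\nu_{ij}}\le\varepsilon$, then
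\[
D(t)+\norm{\xi(t)}\le Ce^{-ct}\bigl(D(0)+\norm{\xi(0)}\bigr)+C(\Delta+\varepsilon).
\]
\item[(ii)] Conversely, fix the masses and let $d_i=0$ and $\nu_{ij}=0$. Suppose that, for every constant $b=(b_i)$ in a nonempty open set, a law \eqref{smooth} has an exponentially stable equilibrium in the variables $(q_i-q_0,\dot q_i-\dot q_0,\xi)$, with $D=0$ and zero thrust, that depends continuously on $b$. Then $\G$ satisfies the conditions of Lemma~\ref{hall}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Root the tree of Lemma~\ref{hall}(a) at the agent $r$ that has no assigned edge. This is the leader, if there is one. For $i\ne r$, let $\pi(i)$ be the parent of $i$, let $\delta_i$ be its depth, and let $o(i)$ be the agent assigned to $\{i,\pi(i)\}$. Then $o$ is a permutation of $\V\setminus\{r\}$. Mark one node in each cycle of $o$, and define
\[
K_i(s)=-\frac{\kappa(s+1)}{(1+\theta s)^2}\quad\text{if $i$ is marked},\qquad
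K_i(s)=\frac{(s+1)^2}{(1+\theta s)^2}\quad\text{otherwise}.
\]
The law is $\tau_r=0$ and
\begin{equation}\label{linear}
\tau_{o(i)}=\eta^{\delta_i-\delta_{o(i)}}\,\Omega^2K_i(s/\Omega)\bigl[z_{o(i)i}-z_{o(i)\pi(i)}\bigr].
\end{equation}
The biases cancel in the bracket. We choose the positive constants $\kappa,\theta,\eta,\Omega$ in this order.

Put $y_i=\eta^{\delta_i}(q_i-q_{\pi(i)})$, $w_i=\eta^{\delta_i}\tau_i/\Omega^2$ and $w_r=0$. In the time variable $\Omega t$, and without noise, the closed loop is
\[
y_i''=\frac{w_i}{m_i}-\eta\frac{w_{\pi(i)}}{m_{\pi(i)}}+\frac{\eta^{\delta_i}}{\Omega^2}(d_i-d_{\pi(i)}),\qquad w_{o(i)}=K_i(s)y_i .
\]
If the last two terms of the first equation are dropped, the system splits according to the cycles of $o$. On each axis, a cycle of length $L$ whose masses have product $m$ has the characteristic polynomial
\begin{equation}\label{char}
ms^{2L}(1+\theta s)^{2L}+\kappa(s+1)^{2L-1}.
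\end{equation}
First put $\theta=0$ and let $\kappa\to\infty$. Then $2L-1$ roots tend to $-1$. The remaining root tends to $-\infty$, because the roots add up to $-\kappa/m$. Fix $\kappa$ so that this polynomial is Hurwitz for all cycles and all admissible masses.

As $\theta\to0$, $2L$ roots of \eqref{char} tend to the roots just described. The substitution $s=\tilde s/\theta$ and multiplication by $\theta^{2L}$ turn \eqref{char} into
\[
m\tilde s^{2L}(1+\tilde s)^{2L}+\kappa\theta(\tilde s+\theta)^{2L-1},
\]
so the other $2L$ roots satisfy $\theta s\to-1$. The masses range over a compact set, so one small $\theta$ makes \eqref{char} Hurwitz for all of them.

By continuity and compactness, the closed-loop matrix remains Hurwitz when the terms $\eta w_{\pi(i)}/m_{\pi(i)}$ are restored with a small fixed $\eta>0$. It has quadratic Lyapunov functions with bounds that are uniform in the masses. Finally, $D\le C(\norm y+\Omega\norm{y'})$. For $\Omega\ge1$, the remaining term is thus at most $C\ell/\Omega$ times the norm of the state, plus $C\Delta$. For large $\Omega$ the Lyapunov inequality absorbs the first part. The second part and the noise are bounded inputs, which gives the estimate.

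(ii) Exponential stability implies that the closed-loop Jacobian is nonsingular. By the implicit function theorem, the controller state $\xi(b)$ at the equilibrium is $C^1$ in $b$. It satisfies
\[
\Phi_i\bigl(\xi_i(b),(b_i,\dots,b_i)\bigr)=0 .
\]
Differentiating in $b_i$ shows that a change common to all readings of agent $i$ is mapped by $\partial_z\Phi_i$ into the range of $\partial_\xi\Phi_i$.

Consider the linear map that takes the variations $(\delta q_1,\dots,\delta q_n,\delta\xi)$, with $\delta q_0=0$, to $(\delta\Phi_i)_{i\in\V}$. It is injective, since a null vector completed by zero velocities would be a null vector of the Jacobian. Fix $S\subseteq\V$. Modulo the ranges of the $\partial_\xi\Phi_i$, the components with $i\in S$ depend only on the differences $\delta q_j-\delta q_l$ with $\{j,l\}\in\bigcup_{i\in S}\mathcal E_i$. These components therefore have rank at most $\sum_{i\in S}\dim\xi_i+p\operatorname{rk}(S)$. Each other component has rank at most $\dim\xi_i+p$. Injectivity gives
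\[
np+\dim\xi\le\dim\xi+p\operatorname{rk}(S)+p(n+1-|S|),
\]
which is Lemma~\ref{hall}(c).
\end{proof}

\section{Examples}

\emph{Known conditions.} If every sensor is calibrated, then $\G^c$ contains all arcs of $\G$ between distinct nodes and lies in the transitive closure of $\G$. We recover the spanning tree condition of \cite{ren}. If $\G$ is undirected and has no loops, the arcs of $\G^c$ join the distinct ends of walks of length two. Then $\G^c$ is rooted exactly when $\G$ is connected and not bipartite, which is the condition of \cite{shi}. If all degrees are at least two and $a>\Delta$, Theorem~\ref{main} shows that this condition also suffices for arbitrary biases without communication.

\emph{Identifiability is not enough.} Let $0$ be a leader, and let
\[
\N_1=\{0,2\},\qquad\N_2=\N_3=\{0,1\},\qquad\N_4=\{0,3,5\},\qquad\N_5=\{0,4\}.
\]
The readings together determine every $q_i-q_0$. However, agent $3$ is seen only by agent $4$, which is not upstream of it. No arc of $\G^c$ enters $0$ or $3$, so synchronization is impossible.

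\emph{The six spacecraft of \cite{source}.} Five followers form an undirected path, and each is linked to the leader. Regard all links as sensing links. For each follower $i$, a neighbor on the path witnesses $(0,i)$. So if $a>\Delta$, the formation can be synchronized exactly under arbitrary biases. On the other hand, the followers $1,3,5$ see only the three agents $0,2,4$. Lemma~\ref{hall}(b) fails, so no time-invariant law as in Theorem~\ref{lti}(ii) exists, even for constant biases. With a sixth follower on the path, the followers can be paired as $(1,2),(3,4),(5,6)$. The linear law \eqref{linear} then applies, and each follower responds only to the offset of its partner from the leader. If instead the followers see only the leader, Theorem~\ref{residual} gives the optimal error $R_i=\beta_i+\varepsilon_{i0}$.

\section{Conclusion}

Under Assumptions \ref{dyn} and \ref{sens}, exact synchronization with a leader on a fixed graph is decided by one inequality on the thrust and by a spanning tree in the calibration graph. When the tree exists, the biases and the absence of communication require no additional thrust.

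The results rely on each bias being common to all readings of a sensor. The exact law switches arbitrarily fast as time grows, and the constants in Theorems \ref{noise} and \ref{lti} are not optimized and may grow quickly with $n$. Our impossibility results concern laws that must work for all admissible forces. They do not exclude a law that identifies the biases from a known gravity field. The case of known dynamics on graphs that are only jointly connected, and the removal of the common orientation, are not settled here.

\end{document}
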